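\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\bs}{\boldsymbol}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hop}{\mathrm{hop}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\QEDA}{\hfill$\blacksquare$}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of Linear Diffusion: Limits of Dirichlet-Cost Routing at Light Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heat-Diffusion (HD) routing aims to minimize the Dirichlet cost of a uniclass network, a weighted sum of squared average link flows, from current queues and channel states alone.
We determine how closely this aim can be met at light load when packets are indivisible, arrival rates are unknown, and mean delay must stay bounded as the load vanishes.
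Any such policy then acts as a linear Laplacian, that is, as a Markov chain along the links.
On every directed network with $k$ sources, some linear Laplacian is within a factor $k$ of the minimum cost for all arrival rates, and the worst case is exactly $k$.
In terms of the number $n$ of nodes, the worst case lies between $\Omega(n/\log n)$ and $n$.
If packets may carry the name of their source, it drops to $\Theta(\sqrt k)$.
HD itself loses a factor $\Omega(\sqrt k)$ on a network with unit link costs.
\end{abstract}

\section{Introduction}

A routing policy that knows the arrival rates can spread traffic so as to minimize a quadratic cost.
Banirazi, Jonckheere and Krishnamachari~\cite{HD} proposed to do so without that knowledge.
Their Heat-Diffusion (HD) policy belongs to the \emph{$\cal D$-class} of policies that see only current queue occupancies and channel states.
They describe the minimum-cost flow on a directed graph by a nonlinear Laplacian, and they state, under two assumptions, that HD attains the minimum with finite delay~\cite[Th.~8]{HD}.
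They also remark that linear Laplacians miss the nonlinearity of one-way links~\cite[Rem.~5]{HD}.

We ask whether the cost guarantee can be strengthened to hold with a delay bound that is uniform as the load vanishes.
This question turns out to be the quantitative form of their remark.
When packets are indivisible and rare, a policy with small delay handles them one at a time.
A lone packet under a $\cal D$-class policy follows a Markov chain, so the average flow is linear in the arrival rates.
The best possible guarantee is therefore the factor by which the best linear Laplacian approximates the nonlinear one.
We find this factor exactly in terms of the number of sources, and within a logarithm in terms of the number of nodes.

{\it Related works---}Routing that is linear in the demands is studied under the name of oblivious routing.
For the sum of squared loads on undirected networks with one destination, Harsha et al.~\cite{HHNRR} proved an upper bound $O(\log n)$ and a lower bound $\Omega(\sqrt{\log n})$.
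Logarithmic ratios for $\ell_p$ norms on undirected networks are given in~\cite{ER} and, with a single electrical routing, in~\cite{GHRS}.
These results need undirected links, and their routes may depend on the source of a packet.

On directed networks, earlier bounds concern maximum congestion.
The ratio can be $\Omega(\sqrt n)$~\cite{Azar}, even with one destination~\cite{HKLR}, and $\Omega(n)$ with many destinations~\cite{EMPS}.
The example in Th.~\ref{th:tags}(ii) below is a version of those in~\cite{Azar,HKLR}; the new part of that theorem is the matching upper bound for quadratic cost.
For forwarding that ignores the source, Chiesa et al.~\cite{CRS} give a linear lower bound on congestion for loop-free routes.
Theorem~\ref{th:sharp} shares their idea that a two-way path must leave some source stranded, but it allows loops.
We know of no earlier tight bounds for quadratic cost on directed networks.

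Our upper bounds use the logarithmic utility of proportional fairness~\cite{Kelly} and the routing fractions of Gallager~\cite{Gallager}.
The two-part estimate behind Th.~\ref{th:tags}(i) is similar in spirit to the square-root bound for affine policies in robust optimization~\cite{BG}.
Reducing light traffic to the study of a lone customer is classical~\cite{RS}.

{\it Contributions---}All results concern indivisible packets and the cost of \emph{average} link flows.
Table~\ref{tab} collects the bounds.

{\it (Equivalence)} Among $\cal D$-class policies with bounded delay, the best light-load cost ratio equals that of the best linear Laplacian (Th.~\ref{th:equiv}).

{\it (Sources)} Freezing the heat flow of one well-chosen rate vector gives ratio at most $k$ on every network with $k$ sources (Th.~\ref{th:upper}).
No smaller bound holds, even if the links between relays are symmetric (Th.~\ref{th:sharp}).

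{\it (Nodes)} There are acyclic networks with $n$ nodes on which, for every $\cal D$-class policy and every rate $\lambda$, some single source suffers either mean delay at least $1/(10\lambda)$ or cost $\Omega(n/\log n)$ times the minimum (Th.~\ref{th:dag}).

{\it (Tags)} For policies that may use packet headers and memory, but restart whenever the network empties, the worst-case light-load ratio under bounded delay is $\Theta(\sqrt k)$ (Th.~\ref{th:tags}).
The lower bound applies to HD itself on a network with unit costs (Cor.~\ref{cor:HD}).

\begin{table}[t]
\centering
\caption{Worst-case light-load cost ratio of the best policy with bounded delay. Each lower bound holds on an infinite family of networks.}
\label{tab}
\vspace{4pt}
\begin{tabular}{llll}
\toprule
Policies & Network size & Lower bound & Upper bound\\
\midrule
$\cal D$-class & $k$ sources & $(1-\eta)k$ for any $\eta>0$ & $k$\\
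$\cal D$-class & $n$ nodes & $n/(1280\log_2 n)$ & $n$\\
Restarting & $k$ sources & $\sqrt k/8$ & $4\sqrt k$\\
\bottomrule
\end{tabular}
\end{table}

{\it Organization---}Section~\ref{s:prelim} sets up the model, and Sec.~\ref{s:light} reduces it to linear routing.
Section~\ref{s:fair} constructs the linear Laplacian and shows that its guarantee is sharp.
Section~\ref{s:dag} treats acyclic networks, Sec.~\ref{s:tags} treats source tags, and Sec.~\ref{s:concl} concludes.

{\it Notation---}Vectors are bold, $\preccurlyeq$ compares them entrywise, and $\bs e_i$ is the unit vector of node $i$.
For link vectors, $\langle\bs f,\bs g\rangle:=\sum_e\rho_ef_eg_e$ and $\|\bs f\|^2:=\langle\bs f,\bs f\rangle$, where $\rho_e$ is the cost factor of link $e$.

\textit{\textbf{Note:}} The Appendix contains the proofs of all results.

\section{Preliminaries}
\label{s:prelim}

A network is a simple directed graph with a destination $d$ and $n$ other nodes, each of which has a directed path to $d$.
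No link leaves $d$.
Each link has a fixed cost factor $\rho_e>0$.
Scaling all cost factors changes no ratio below, so the convention $\rho_e\geqslant1$ of~\cite{HD} can always be met.
Traffic may enter at a given set $\cal K$ of $k$ \emph{sources}.

Time is slotted and the network starts empty.
In each slot, source $i$ receives one packet with probability $a_i$, independently over slots and sources.
Packets are indivisible.
A node can send only packets that it holds at the start of the slot.
Channel states are i.i.d.\ over slots and independent of arrivals.
Every link has capacity at least one in every slot.
The interference model is arbitrary, provided that any single link may be activated.

Let $\bs q(t)$ be the queue vector at the start of slot $t$, and let $\bs f(t)$ be the vector of link transmissions.
As in~\cite{HD}, an overline denotes the limit superior of the expected time average.
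We write $\overline Q$ for the average total queue, so that the mean delay is $\overline Q/\sum_ia_i$.
The \emph{Dirichlet routing cost} is
\begin{equation}\label{cost}
\overline R:=\sum\nolimits_e\rho_e\bigl(\,\overline{f_e}\,\bigr)^2 .
\end{equation}

A \emph{flow for $\bs a$} is a link vector $\bs f\succcurlyeq\bs0$ whose net outflow is $a_i$ at each source $i$ and zero at every other node except $d$.
A flow for $\bs e_i$ is a \emph{unit flow from $i$}.
The minimum cost is
\[
R^*(\bs a):=\min\bigl\{\|\bs f\|^2:\ \bs f\text{ is a flow for }\bs a\bigr\}.
\]
Its minimizer is the directed heat flow of~\cite[Th.~7]{HD}.

\begin{remark}
Formula~\eqref{cost} is the definition given in~\cite[Sec.~1]{HD}, and it is the quantity to which the Thomson principle of that paper applies.
Display~(3) of~\cite{HD} takes the time average after squaring.
Under that reading a lone packet pays a cost that is additive along its path, and our lower bounds do not apply.
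\end{remark}

\subsection{Problem Statement}

Policies may be randomized and may know the network, but they do not know $\bs a$.

\begin{definition}
A policy is in the \emph{$\cal D$-class} if it draws $\bs f(t)$ by a time-invariant rule from $\bs q(t)$ and the current channel state.
A policy is \emph{restarting} if it may use any headers and memory, but erases its memory, including any clock, whenever the network is empty.
\end{definition}

Every $\cal D$-class policy is restarting.
The stationary randomized policies that are computed from the arrival rates, which~\cite{HD} also discusses, belong to neither class.

\begin{definition}
A policy has \emph{bounded delay} if, for every nonzero $\bs a\succcurlyeq\bs0$ on $\cal K$, its mean delay at rates $\epsilon\bs a$ stays bounded as $\epsilon\to0$.
Its \emph{light-load ratio} is
\[
\sup_{\bs a}\ \limsup_{\epsilon\to0}\ \overline R(\epsilon\bs a)\big/R^*(\epsilon\bs a).
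\]
\end{definition}

The problem is to find the smallest light-load ratio that is compatible with bounded delay.

\subsection{Linear Routings}

\begin{definition}
A \emph{linear routing} $\bs F$ assigns a unit flow $\bs F_i$ to each source $i$, and routes $\bs a$ by $\bs{Fa}:=\sum_ia_i\bs F_i$.
Its ratio is
\[
\Gamma(\bs F):=\sup\nolimits_{\bs a}\|\bs{Fa}\|^2/R^*(\bs a).
\]
It is \emph{hop-by-hop} if there is one Markov chain that moves along the links, reaches $d$ almost surely from every source, and crosses each link $e$ on average $F_i(e)$ times when started at $i$.
\end{definition}

Let $\Gamma_{\src}$ be the infimum of $\Gamma(\bs F)$ over all linear routings of a network, and let $\Gamma_{\hop}$ be the infimum over hop-by-hop routings.
Then $\Gamma_{\src}\leqslant\Gamma_{\hop}$.

By a \emph{linear Laplacian} we mean the generator of a diffusion in which link $uv$ carries flux $c_{uv}q_u$, for constants $c_{uv}\geqslant0$.
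Its steady-state flux is the hop-by-hop routing with transition probabilities $c_{uv}/\sum_wc_{uw}$.
Thus $\Gamma_{\hop}$ is the cost of replacing the nonlinear Laplacian of~\cite{HD} by the best linear one.

\section{Key Property of Light Load}
\label{s:light}

Fix a restarting policy.
The \emph{lone packet from $i$} is the process obtained by running the policy from $\bs q=\bs e_i$ with no further arrivals.
Let $\tau_i\in\{1,2,\dots,\infty\}$ be the number of slots that this packet spends in the network.

\begin{lemma}[Lone Packet]\label{lem:lone}
Consider a restarting policy at rates $\bs a$ with $\overline Q\leqslant1$.
Put $\nu:=\prod_i(1-a_i)$ and
\[
g_i(e):=\sum\nolimits_{t\geqslant1}\nu^t\,\PP\{\text{the lone packet from $i$ crosses $e$ in its $t$-th slot}\}.
\]
Then
\begin{align}
\overline{f_e}&\geqslant(1-\overline Q)\sum\nolimits_ia_i\,g_i(e)\quad\text{for every link }e,\label{lone1}\\
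\overline Q&\geqslant(1-\overline Q)\sum\nolimits_ia_i\sum\nolimits_{t\geqslant1}\nu^t\,\PP\{\tau_i\geqslant t\}.\label{lone2}
\end{align}
\end{lemma}

Inequality~\eqref{lone2} says that a policy with a short queue must deliver lone packets.
Inequality~\eqref{lone1} then charges the policy for their routes.

\begin{theorem}[Light-Load Equivalence]\label{th:equiv}
On every network, the infimum of the light-load ratio over $\cal D$-class policies with bounded delay is $\Gamma_{\hop}$.
The infimum over restarting policies with bounded delay is $\Gamma_{\src}$.
\end{theorem}

The proof also shows that a policy which knows $\bs a$ attains $R^*$ exactly, with bounded delay, at small enough load.
Hence $R^*$ is the true benchmark in this regime, whatever the interference model.

\section{Proportionally Fair Diffusion}
\label{s:fair}

\subsection{Construction}

One convex program yields both of our upper bounds.
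Partition $\cal K$ into nonempty groups ${\cal K}_1,\dots,{\cal K}_s$ and fix $\theta\geqslant0$.
The variables are positive numbers $b_i$ for $i\in\cal K$ and, for each group $g$, a flow $\bs y_g$ for the rate vector $\sum_{i\in{\cal K}_g}b_i\bs e_i$.
With $\bs y:=\sum_g\bs y_g$, the program is
\begin{equation}\label{program}
\mathrm{Maximize}\quad\sum\nolimits_{i\in\cal K}\ln b_i-\frac12\|\bs y\|^2-\frac\theta2\sum\nolimits_g\|\bs y_g\|^2 .
\end{equation}
Given a maximizer, the chain of group $g$ leaves each node along a link chosen with probability proportional to $\bs y_g$.
For $i\in{\cal K}_g$, let $\bs F_i$ be the vector of expected link crossings of that chain started at $i$.

\begin{lemma}\label{lem:fair}
Program~\eqref{program} has a maximizer, each $\bs F_i$ is a unit flow, and $\bs y_g=\sum_{i\in{\cal K}_g}b_i\bs F_i$.
For $i\in{\cal K}_g$ and every unit flow $\bs h$ from $i$,
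\begin{equation}\label{kkt}
\langle\bs y+\theta\bs y_g,\,\bs h\rangle\geqslant1/b_i,\qquad\text{with equality for }\bs h=\bs F_i.
\end{equation}
Moreover $\|\bs y\|^2\leqslant k$ and $\theta\|\bs y_g\|^2\leqslant|{\cal K}_g|$.
\end{lemma}

\subsection{Ratio of One Linear Laplacian}

With one group and $\theta=0$, the vector $\bs y$ is the minimum-cost flow for $\bs b$.
The routing $\bs F$ therefore freezes the splitting fractions of the nonlinear heat flow at a proportionally fair heat source.

\begin{theorem}[Linear Laplacian Guarantee]\label{th:upper}
On every network with $k$ sources, the hop-by-hop routing obtained from~\eqref{program} with one group and $\theta=0$ has ratio at most $k$.
Hence $\Gamma_{\hop}\leqslant k\leqslant n$.
\end{theorem}

This routing is loop-free.
One might hope to improve it by letting packets wander and mix before they leave, or by assuming two-way links.
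Neither helps in the worst case.
Call a network \emph{symmetric} if its links between nodes other than $d$ come in opposite pairs of equal cost.

\begin{theorem}[Sharpness]\label{th:sharp}
For every $k\geqslant2$ and $0<\eta<1/4$ there is a symmetric network with $k$ sources and
$n=k\,\bigl\lceil\sqrt{k/\eta^3}\,\ln(k/\eta)\bigr\rceil+1$
on which $\Gamma_{\hop}\geqslant(1-4\eta)k$.
Thus the supremum of $\Gamma_{\hop}$ over networks with $k$ sources is exactly $k$.
\end{theorem}

\begin{remark}
On a symmetric network the signed electrical flow is linear in $\bs a$ and has minimum cost.
It relies on opposite currents canceling, whereas packets that cross a pair of links in opposite directions are charged on both.
With $\eta$ fixed, Th.~\ref{th:sharp} gives $\Gamma_{\hop}=\Omega\bigl((n/\log n)^{2/3}\bigr)$ on symmetric networks.
\end{remark}

\section{Delay or Cost on Acyclic Networks}
\label{s:dag}

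The network of Th.~\ref{th:sharp} spends most of its nodes on long two-way paths.
One-way links allow an almost linear loss in terms of nodes.

Fix $L\geqslant1$ and put $M:=2^L$.
The network ${\cal N}_L$ has \emph{hubs} $h_0,\dots,h_L$ and, at each level $j=1,\dots,L$, a set of $M$ \emph{relays}.
All $n=LM+L+1$ of these nodes are sources.
The link $h_0\to d$ has cost $1$.
Each relay $v$ of level $j$ has three links, with the following costs:
\[
\rho(h_j\to v)=\rho(v\to d)=\tfrac12M\,8^{-j},\qquad\rho(v\to h_{j-1})=8^{-(j-1)} .
\]

A hub does well by spreading its traffic over the direct links $v\to d$ of its relays.
A relay, however, cannot afford to put its own traffic on its direct link, so it must pass most packets to the hub below.
It cannot tell its own packets from those of the hub above.
The hub's traffic therefore falls through the levels.
The fraction that falls shrinks by at most a factor of two per level, which reduces its squared load by at most four, while the cost grows by eight.

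\begin{theorem}[Delay--Cost Dichotomy]\label{th:dag}
Consider ${\cal N}_L$, any rate $0<\lambda<1$, and any $\cal D$-class policy, which may depend on $\lambda$.
There is a node $i$ such that, at rates $\bs a=\lambda\bs e_i$,
\[
\overline Q\geqslant\frac1{10}\qquad\text{or}\qquad\overline R\geqslant\frac{n}{1280\log_2n}\,R^*(\bs a).
\]
Consequently $\Gamma_{\hop}\geqslant n/(1280\log_2n)$ on ${\cal N}_L$.
\end{theorem}

In the first case the mean delay is at least $1/(10\lambda)$, so a packet waits for a constant fraction of the time between arrivals.
A policy that is told the source attains $R^*$ with a delay that stays bounded as $\lambda\to0$.
For large $L$ and small $\lambda$, no $\cal D$-class policy comes close to this pair of values for every source.

\begin{remark}
The theorem places no limit on the cost of a policy that keeps a standing backlog.
Such a backlog can record where traffic has been arriving.
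The theorem shows that an empty network cannot be combined with a good cost in the $\cal D$-class.
\end{remark}

\section{Routing with Source Tags}
\label{s:tags}

In ${\cal N}_L$ the loss comes from forgetting where a packet started.
Suppose instead that each packet carries the index of its source's group, and that each group has its own linear Laplacian.

\begin{theorem}[Source Tags]\label{th:tags}
(i) On any network with $k$ sources, take any partition into groups of size at most $m$.
The linear routing obtained from~\eqref{program} with $\theta=\sqrt{k/m}$ has ratio at most $4\sqrt{km}$.
In particular, $\Gamma_{\src}\leqslant4\sqrt k$.

(ii) For every perfect square $k$ there is an acyclic network with unit cost factors, $k$ sources and $n=k+2\sqrt k$, on which $\Gamma_{\src}\geqslant\sqrt k/8$.
\end{theorem}

With unit costs and integer capacities, HD with $\beta=1$ transmits whole packets without any rounding.
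The lower bound therefore applies to it directly.

\begin{corollary}\label{cor:HD}
Give the network of Th.~\ref{th:tags}(ii) unit capacities and any interference model in which a node sends on at most one link per slot.
Then HD with $\beta=1$ and any time-invariant tie-breaking rule has bounded delay and light-load ratio at least $\sqrt k/8$.
\end{corollary}

The capacity hypothesis~\cite[Assum.~2]{HD} holds at light load.
So for $k>64$ the conclusion of~\cite[Th.~8]{HD}, read with the cost~\eqref{cost}, fails on a network that only~\cite[Assum.~1]{HD} could exclude.

\section{Conclusion}
\label{s:concl}

With indivisible packets and bounded delay at light load, the minimum Dirichlet cost can be guaranteed only up to a large factor.
In the worst case this factor is exactly $k$ for the $\cal D$-class and $\Theta(\sqrt k)$ for restarting policies.
Both upper bounds are attained by freezing the solution of one convex program.
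A better guarantee must use something outside our hypotheses, such as a standing backlog, memory that survives idle periods, knowledge of the rates, or divisible packets.

We have not closed the logarithmic gap between Th.~\ref{th:upper} and Th.~\ref{th:dag} in terms of $n$.
We also do not know the right order in $n$ on symmetric networks, or whether $\sqrt{km}$ is the right order for intermediate group sizes.

\section*{Appendix A\\Proof of Theorems and Lemmas}

A minimum-cost flow $\bs f$ for $\bs a$ contains no directed cycle, since removing a cycle lowers the cost.
By path decomposition, $\bs f=\sum_i\bs f_i$, where $\bs f_i$ is a flow for $a_i\bs e_i$.
All entries are nonnegative, so
\begin{equation}\label{decomp}
\sum\nolimits_i\|\bs f_i\|^2\leqslant\|\bs f\|^2=R^*(\bs a).
\end{equation}
We also use $R^*(\epsilon\bs a)=\epsilon^2R^*(\bs a)$ without comment.

\subsection*{Proof of Lemma~\ref{lem:lone} (Lone Packet)}

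Fix a slot $u$.
For a source $i$ and $1\leqslant t\leqslant u$, consider the event that
\begin{itemize}
\item $\bs q(u-t)=\bs0$;
\item the only arrival in slots $u-t,\dots,u-1$ is one packet at $i$ in slot $u-t$;
\item this packet is still present at the start of slot $u$.
\end{itemize}
On this event, $u-t$ is the last slot up to $u$ that starts with an empty network.
The events are therefore disjoint for different pairs $(i,t)$.

The prescribed arrivals have probability at least $a_i\nu^t$.
They are independent of $\bs q(u-t)$, of the channel states, and of the random choices of the policy.
Given the first two conditions, the packet moves as the lone packet from $i$, because the policy has restarted.
Hence, for $u\geqslant T$,
\[
\EE f_e(u)\geqslant\sum_i\sum_{t=1}^T\PP\{\bs q(u-t)=\bs0\}\,a_i\nu^t\,
\PP\{\text{the lone packet from $i$ crosses $e$ in its $t$-th slot}\}.
\]
The same inequality holds with $\EE\sum_vq_v(u)$ on the left and $\PP\{\tau_i\geqslant t\}$ as the last factor.

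A nonempty network holds at least one packet.
So the time average of $\PP\{\bs q(u)=\bs0\}$ has limit inferior at least $1-\overline Q$.
Averaging over $u$ and then letting $T\to\infty$ gives~\eqref{lone1} and~\eqref{lone2}.
\QEDA

\subsection*{Proof of Theorem~\ref{th:equiv} (Light-Load Equivalence)}

{\it Lower bounds.}
Take a restarting policy with bounded delay.
At rates $\epsilon\bs a$ we have $\overline Q\to0$ and $\nu\uparrow1$ as $\epsilon\to0$.
Apply~\eqref{lone2} at rates $\epsilon\bs e_i$ and divide by $\epsilon$.
Monotone convergence and bounded delay give $\EE\tau_i<\infty$.
The vector $\bs F_i$ of expected link crossings of the lone packet is thus a unit flow from $i$.

By~\eqref{lone1} and monotone convergence,
\[
\liminf_{\epsilon\to0}\ \overline{f_e}(\epsilon\bs a)/\epsilon\geqslant(\bs{Fa})_e
\]
for every $\bs a$ and $e$.
So the light-load ratio is at least $\Gamma(\bs F)\geqslant\Gamma_{\src}$.

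If the policy is in the $\cal D$-class, the position of a lone packet is a time-homogeneous Markov chain, since channel states are i.i.d.
Its transition law does not depend on the source.
Deleting the slots in which the packet stays put shows that $\bs F$ is hop-by-hop.
So the light-load ratio is at least $\Gamma_{\hop}$.

{\it Upper bounds.}
Given a hop-by-hop routing $\bs F$, use the following $\cal D$-class policy.
In each slot the nonempty node of lowest index sends one packet along a link drawn from the chain.
For the analysis, we may draw each packet's whole route when it arrives.

Given a general linear routing $\bs F$, first remove cycles from each $\bs F_i$, which does not increase $\Gamma(\bs F)$.
Write $\bs F_i$ as a mixture of simple paths, and let each packet from $i$ draw its path from this mixture on arrival.
In each slot, move the oldest packet by one hop.
This policy is restarting.

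In both cases let $U(t)$ be the total number of hops that the packets in the network still have to make.
Let $H(t)$ be the total length of the routes of the packets that arrive in slot $t$.
Then
\begin{equation}\label{work}
U(t+1)\leqslant(U(t)-1)^++H(t),
\end{equation}
and $H(t)$ is independent of $U(t)$.
Route lengths have finite second moments, so $\EE H$ and $\EE H^2$ are $O(\epsilon)$ at rates $\epsilon\bs a$.
For an integer $U\geqslant0$ we have $((U-1)^+)^2\leqslant U^2-U$.
Once $\EE H\leqslant1/4$, squaring~\eqref{work} gives
\[
\EE U(t+1)^2\leqslant\EE U(t)^2-\tfrac12\EE U(t)+\EE H^2 .
\]
Summing over $t$ yields $\overline Q\leqslant\overline U\leqslant2\,\EE H^2=O(\epsilon)$, so the delay is bounded.

It also yields $\EE U(t)^2\leqslant t\,\EE H^2$, so $\EE U(t)/t\to0$.
All but $U(t)$ of the hops assigned before slot $t$ have been made by then.
Hence $\overline{\bs f}=\epsilon\bs{Fa}$, and the light-load ratio is $\Gamma(\bs F)$.
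\QEDA

\subsection*{Proof of Lemma~\ref{lem:fair}}

The program is feasible because every source has a path to $d$.
We have $\bs0\preccurlyeq\bs y_g\preccurlyeq\bs y$, and each $b_i$ is at most a constant times $\|\bs y\|$.
So the objective tends to $-\infty$ when $\|\bs y\|\to\infty$.
It also does so when $\bs y$ stays bounded and some $b_i\to0$.
A maximizer therefore exists.

At a maximizer, no $\bs y_g$ contains a directed cycle, since removing one keeps $\bs b$ and lowers $\|\bs y\|$ and $\|\bs y_g\|$.
By flow conservation, a node other than $d$ has positive outflow under $\bs y_g$ whenever it lies in ${\cal K}_g$ or has positive inflow.
The chain of group $g$ thus reaches $d$ from every source in ${\cal K}_g$, and $\bs F_i$ is a unit flow.

Let $P$ be the transition matrix of this chain.
The node outflows of $\bs y_g$ satisfy
\[
x_v=b_v\mathbb I_{v\in{\cal K}_g}+\sum\nolimits_ux_uP_{uv}.
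\]
So do the node outflows of $\sum_{i\in{\cal K}_g}b_i\bs F_i$.
The system is triangular in a topological order of the support of $\bs y_g$, so the two solutions agree.
Both flows split their outflows according to $P$, and hence they are equal.

Let $\bs h$ be a unit flow from $i\in{\cal K}_g$.
Replacing $(b_i,\bs y_g)$ by $(b_i+t,\,\bs y_g+t\bs h)$ is feasible for $t\geqslant0$.
The derivative of the objective at $t=0$ is $1/b_i-\langle\bs y+\theta\bs y_g,\bs h\rangle$, and it must be nonpositive.
For $\bs h=\bs F_i$ the replacement is feasible for all $t>-b_i$, because $\bs y_g\succcurlyeq b_i\bs F_i$.
The derivative then vanishes.
This proves~\eqref{kkt}.

Multiply the equality in~\eqref{kkt} by $b_i$ and sum over ${\cal K}_g$ to get
\[
\langle\bs y,\bs y_g\rangle+\theta\|\bs y_g\|^2=|{\cal K}_g| .
\]
Both terms are nonnegative, so $\theta\|\bs y_g\|^2\leqslant|{\cal K}_g|$.
Summing over $g$ gives $\|\bs y\|^2\leqslant k$.
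\QEDA

\subsection*{Proof of Theorem~\ref{th:upper} (Linear Laplacian Guarantee)}

We first record an estimate that holds for any groups and any $\theta\geqslant0$.
For numbers $u_i\geqslant0$, the Cauchy--Schwarz inequality on link $e$ gives
\[
\Bigl(\sum\nolimits_iu_ib_iF_i(e)\Bigr)^2\leqslant y_e\sum\nolimits_iu_i^2b_iF_i(e).
\]
Multiply by $\rho_e$ and sum over $e$.
Since $b_i\langle\bs y,\bs F_i\rangle\leqslant1$ by~\eqref{kkt}, we obtain
\begin{equation}\label{l2}
\Bigl\|\sum\nolimits_iu_ib_i\bs F_i\Bigr\|^2\leqslant\sum\nolimits_iu_i^2 .
\end{equation}

Now take one group and $\theta=0$.
Given $\bs a$, put $u_i:=a_i/b_i$, and let $\bs f=\sum_i\bs f_i$ be the minimum-cost flow.
By~\eqref{kkt}, $u_i\leqslant\langle\bs y,\bs f_i\rangle$.
Hence
\[
\|\bs{Fa}\|\leqslant\Bigl(\sum\nolimits_iu_i^2\Bigr)^{1/2}\leqslant\sum\nolimits_iu_i\leqslant\langle\bs y,\bs f\rangle\leqslant\sqrt k\,\|\bs f\| .
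\]
Squaring gives $\|\bs{Fa}\|^2\leqslant kR^*(\bs a)$.
\QEDA

\subsection*{Proof of Theorem~\ref{th:sharp} (Sharpness)}

Put $\Lambda:=\ln(k/\eta)$ and $\ell:=\lceil\Lambda\sqrt{k/\eta^3}\,\rceil$.
The network has a center $c$ and $k$ legs.
Each leg is a path $z_0=c,z_1,\dots,z_\ell$ with links in both directions, each of cost $\eta/(k\ell)$.
The tip $z_\ell$ of each leg is a source and has a link of cost $1$ to $d$.

A source can send $1/k$ through each of the $k$ links into $d$.
These links then cost $1/k$ in total.
The source's own leg costs at most $\eta/k$, and the other legs together cost at most $\eta/k$.
So $R^*(\bs e_i)\leqslant(1+2\eta)/k$ for every source $i$.
Since $(1-\eta)^2/(1+2\eta)\geqslant1-4\eta$, it suffices to show that every hop-by-hop routing has a source with $\|\bs F_i\|^2\geqslant(1-\eta)^2$.

Suppose first that the chain from some source visits $c$ with probability at most $\eta$.
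Then it uses that source's own link to $d$ with probability at least $1-\eta$, and we are done.

Otherwise every source visits $c$ with probability greater than $\eta$.
In particular, the chain from $c$ reaches $d$ almost surely.
So there is a leg whose tip it visits with probability at least $1/k$.
On this leg, let $\alpha_j$ be the probability of ever reaching $z_j$ from $z_{j-1}$.
Let $\beta_j$ be the probability of ever reaching $z_{j-1}$ from $z_j$.

The network without $d$ is a tree.
The strong Markov property therefore gives $\prod_j\alpha_j\geqslant1/k$ and $\prod_j\beta_j>\eta$.
Using $1-x\leqslant-\ln x$, we get
\[
\sum\nolimits_{j=1}^\ell(1-\alpha_j\beta_j)\leqslant\Lambda .
\]

Start the chain at the tip $i$ of this leg.
It crosses the link $z_j\to z_{j-1}$ at least once with probability greater than $\eta$.
After each crossing, it crosses that link again with probability $\alpha_j\beta_j$.
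Hence $F_i(z_j\to z_{j-1})\geqslant\eta/(1-\alpha_j\beta_j)$.
By convexity of $x\mapsto x^{-2}$,
\[
\|\bs F_i\|^2\geqslant\frac{\eta}{k\ell}\sum_{j=1}^\ell\frac{\eta^2}{(1-\alpha_j\beta_j)^2}
\geqslant\frac{\eta^3\ell^2}{k\Lambda^2}\geqslant1 .
\]
This proves the lower bound.
The last claim follows from Th.~\ref{th:upper} by letting $\eta\to0$.
\QEDA

\subsection*{Proof of Theorem~\ref{th:dag} (Delay--Cost Dichotomy)}

{\it Minimum costs.}
For $j\geqslant1$, hub $h_j$ can send $1/M$ along each of the $M$ paths $h_j\to v\to d$.
A relay $v$ of level $j$ can send everything to $h_{j-1}$.
Hence
\begin{equation}\label{opt}
R^*(\bs e_{h_j})\leqslant8^{-j}\quad(0\leqslant j\leqslant L),\qquad R^*(\bs e_v)\leqslant16\cdot8^{-j}.
\end{equation}

{\it The killed chain.}
Suppose that $\overline Q<1/10$ at rates $\lambda\bs e_i$ for every node $i$.
Each packet is queued for at least one slot, so $\lambda\leqslant\overline Q$ and $\nu=1-\lambda>9/10$.

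Take the Markov chain of the lone packet, and kill it with probability $\lambda$ before each slot.
This killed chain is the same for all sources.
The network is acyclic, so $g_i(e)$ is the probability that the killed chain from $i$ crosses $e$.
The probability that it is killed before delivery is
\[
\delta_i=\lambda\sum\nolimits_{t\geqslant1}\nu^{t-1}\PP\{\tau_i\geqslant t\}.
\]
By~\eqref{lone2}, $\overline Q\geqslant(1-\overline Q)\,\nu\,\delta_i$.
Thus $\delta_i<10/81<1/8$ for every $i$.
By~\eqref{lone1}, at rates $\lambda\bs e_i$ we have
\begin{equation}\label{charge}
\overline R\geqslant0.81\,\lambda^2\rho_e\,g_i(e)^2\quad\text{for every link }e.
\end{equation}

{\it Case 1: some relay $v$ has $g_v(v\to d)\geqslant1/4$.}
Let $j$ be its level and take $i=v$.
By~\eqref{opt} and~\eqref{charge},
\[
\frac{\overline R}{R^*(\lambda\bs e_v)}\geqslant\frac{0.81\cdot\frac12M8^{-j}\cdot\frac1{16}}{16\cdot8^{-j}}=\frac{0.81M}{512}\geqslant\frac M{640}.
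\]

{\it Case 2: every relay $v$ has $g_v(v\to d)<1/4$.}
The killed chain is almost surely killed or delivered.
From a relay of level $j$, it therefore reaches $h_{j-1}$ with probability at least $1-1/4-1/8=5/8$.
From $h_j$ it reaches some relay of level $j$ with probability at least $7/8$.
By the strong Markov property, it passes from $h_j$ to $h_{j-1}$ with probability at least $35/64>1/2$.
From $h_0$ it is delivered with probability at least $7/8$.

Thus $g_{h_L}(h_0\to d)\geqslant\frac78\,2^{-L}$.
Taking $i=h_L$ in~\eqref{opt} and~\eqref{charge} gives
\[
\frac{\overline R}{R^*(\lambda\bs e_{h_L})}\geqslant\frac{0.81\cdot\frac{49}{64}\cdot4^{-L}}{8^{-L}}\geqslant0.6\,M .
\]

In both cases the ratio is at least $M/640$.
Since $n\leqslant2LM$ and $L\leqslant\log_2n$, we have $M\geqslant n/(2\log_2n)$.
This proves the dichotomy.

A $\cal D$-class policy with bounded delay has $\overline Q<1/10$ for all sources once $\lambda$ is small.
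Some fixed source then satisfies the cost inequality along a sequence $\lambda\to0$.
The bound on $\Gamma_{\hop}$ follows from Th.~\ref{th:equiv}.
\QEDA

\subsection*{Proof of Theorem~\ref{th:tags} (Source Tags)}

{\it Part (i).}
Given $\bs a$, let $\bs f=\sum_i\bs f_i$ be the minimum-cost flow.
For $i\in{\cal K}_g$, put
\[
u_i':=\langle\bs y,\bs f_i\rangle,\qquad u_i'':=\theta\langle\bs y_g,\bs f_i\rangle .
\]
By~\eqref{kkt}, $a_i/b_i\leqslant u_i'+u_i''$.
Therefore
\[
\bs0\preccurlyeq\bs{Fa}\preccurlyeq\sum\nolimits_iu_i'b_i\bs F_i+\sum\nolimits_iu_i''b_i\bs F_i .
\]
We bound the first sum through the $\ell_1$ norm of $\bs u'$, and the second through the $\ell_2$ norm of $\bs u''$.

Since $b_i\bs F_i\preccurlyeq\bs y_g$, the equality in~\eqref{kkt} gives $\|b_i\bs F_i\|^2\leqslant b_i\langle\bs y_g,\bs F_i\rangle\leqslant1/\theta$.
Also $\sum_iu_i'=\langle\bs y,\bs f\rangle\leqslant\sqrt k\,\|\bs f\|$.
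By the triangle inequality,
\[
\Bigl\|\sum\nolimits_iu_i'b_i\bs F_i\Bigr\|\leqslant\sqrt{k/\theta}\;\|\bs f\| .
\]

Next, Lem.~\ref{lem:fair} gives $(u_i'')^2\leqslant\theta^2\|\bs y_g\|^2\|\bs f_i\|^2\leqslant\theta m\|\bs f_i\|^2$.
By~\eqref{l2} and~\eqref{decomp},
\[
\Bigl\|\sum\nolimits_iu_i''b_i\bs F_i\Bigr\|\leqslant\sqrt{\theta m}\;\|\bs f\| .
\]

For $\theta=\sqrt{k/m}$, both coefficients equal $(km)^{1/4}$.
Hence $\|\bs{Fa}\|^2\leqslant4\sqrt{km}\,R^*(\bs a)$.
Singleton groups give $\Gamma_{\src}\leqslant4\sqrt k$.

{\it Part (ii).}
Let $k=N^2$ and arrange the sources in an $N\times N$ array.
Each row and each column has a relay.
Every source has links to its row relay and its column relay, and every relay has a link to $d$.
All cost factors are $1$.

Fix a linear routing.
If every source sends one unit, the $2N$ relays receive $N^2$ units in total.
So some relay receives at least $N/2$ from the $N$ sources adjacent to it.
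Let $\bs a$ be the indicator vector of those $N$ sources.
Then $\|\bs{Fa}\|^2\geqslant N^2/4$.

Sending each of these sources through its other relay uses $N$ link-disjoint paths of two links each.
Hence $R^*(\bs a)\leqslant2N$, and the ratio is at least $N/8$.
\QEDA

\subsection*{Proof of Corollary~\ref{cor:HD}}

With $\beta=1$ and unit costs and capacities, HD~\cite[Sec.~3.1]{HD} acts as follows.
It gives link $uv$ the weight $2(q_u-q_v)-1$ if $q_u>q_v$, and the weight zero otherwise.
It activates a schedule of maximum weight.
It then sends one packet on each activated link of positive weight.
This is a $\cal D$-class policy with indivisible packets.

If the network is nonempty, some link has positive weight.
Indeed, either a relay is nonempty, or all relays are empty and a source is nonempty.
So at least one packet moves in that slot.
Every packet makes exactly two hops, so~\eqref{work} holds and the delay is bounded as in the proof of Th.~\ref{th:equiv}.
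That theorem and Th.~\ref{th:tags}(ii) give the bound on the ratio.
\QEDA

\begin{thebibliography}{99}

\bibitem{Azar} Y.~Azar, E.~Cohen, A.~Fiat, H.~Kaplan and H.~R\"acke. Optimal oblivious routing in polynomial time. In \emph{Proc. STOC}, 2003.

\bibitem{HD} R.~Banirazi, E.~Jonckheere and B.~Krishnamachari. Heat-Diffusion: Pareto optimal dynamic routing for time-varying wireless networks. arXiv:1902.05649, 2019.

\bibitem{BG} D.~Bertsimas and V.~Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. \emph{Mathematical Programming}, 134, 2012.

\bibitem{CRS} M.~Chiesa, G.~R\'etv\'ari and M.~Schapira. Oblivious routing in IP networks. \emph{IEEE/ACM Transactions on Networking}, 26(3), 2018.

\bibitem{EMPS} A.~Ene, G.~Miller, J.~Pachocki and A.~Sidford. Routing under balance. In \emph{Proc. STOC}, 2016. arXiv:1603.09009.

\bibitem{ER} M.~Englert and H.~R\"acke. Oblivious routing for the $L_p$-norm. In \emph{Proc. FOCS}, 2009.

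\bibitem{Gallager} R.~G.~Gallager. A minimum delay routing algorithm using distributed computation. \emph{IEEE Transactions on Communications}, 25(1), 1977.

\bibitem{GHRS} G.~Goranci, M.~Henzinger, H.~R\"acke and A.~R.~Sricharan. Single electrical routing is an optimal oblivious routing. arXiv:2612.36280, 2026.

\bibitem{HKLR} M.~T.~Hajiaghayi, R.~D.~Kleinberg, H.~R\"acke and T.~Leighton. Oblivious routing on node-capacitated and directed graphs. \emph{ACM Transactions on Algorithms}, 3(4), 2007.

\bibitem{HHNRR} P.~Harsha, T.~P.~Hayes, H.~Narayanan, H.~R\"acke and J.~Radhakrishnan. Minimizing average latency in oblivious routing. In \emph{Proc. SODA}, 2008.

\bibitem{Kelly} F.~Kelly. Charging and rate control for elastic traffic. \emph{European Transactions on Telecommunications}, 8(1), 1997.

\bibitem{RS} M.~I.~Reiman and B.~Simon. Open queueing systems in light traffic. \emph{Mathematics of Operations Research}, 14(1), 1989.

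\end{thebibliography}

\end{document}
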